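# A square-root law for stable and private predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples are needed to make the predictions of an arbitrary learning algorithm uniformly stable or differentially private. The general-purpose method is to aggregate models trained on subsamples. It turns a learner that uses $m$ examples into a $\gamma$-stable learner that uses $m/\gamma$. Dagan and Feldman (2020) proved that this is optimal on some distributions and asked about the cost in other learning models.

We show that $\tilde O(m+\sqrt m/\gamma)$ examples suffice, for every learner and in every dimension, if the learner tolerates hypercontractive noise in its training examples. Gaussian noise of logarithmic variance per coordinate qualifies whenever the inputs satisfy Gaussian concentration. Stability and privacy hold on all datasets, and only accuracy depends on the distribution.

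More generally, we determine the optimal exponent of $m$ for every distribution and every nontrivial noise channel. It equals $q/(2q-2)$, where $q$ is the supremum of the exponents for which the channel is bounded from $L_2$ to $L_q$.

As applications, every $m$-sample test about the mean of a spherical Gaussian has an $\varepsilon$-private version with $\tilde O(m+\sqrt m/\varepsilon)$ samples. Every noise-stable class of VC dimension $d$ can be agnostically learned to constant accuracy under the Gaussian distribution, with $\varepsilon$-private predictions, from $\tilde O(d+\sqrt d/\varepsilon)$ examples. The latter bound is tight for halfspaces, and the previous bound was $\tilde O(d/\varepsilon)$.

## 1 Introduction

Let $X$ be a domain and $Y=\{-1,1\}$. A learning algorithm $\mathcal A$ receives a dataset $S$ and a query $x\in X$ and returns a random label $\mathcal A^S(x)$. It is *$\gamma$-uniformly stable* [BE02] if replacing one example of $S$ changes the probability of each label by at most $\gamma$. It has *$\varepsilon$-private prediction* [DwF18] if these probabilities change by a factor of at most $e^\varepsilon$. Both conditions are required for all datasets and all queries. The first gives generalization bounds and limits the effect of poisoned examples. The second protects the training data of a model that is accessible only through its answers.

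When nothing is known about $\mathcal A$, the standard way to obtain either property is to train on small subsamples and aggregate the predictions [NRS07, SSSS10, PAE+17, DwF18, BTT18]. If $\mathcal A$ needs $m$ examples, the aggregate needs $m/\gamma$, or $\tilde O(m/\varepsilon)$ for privacy.

Dagan and Feldman [DF20] improved on this for agnostic learning of a class of VC dimension $d$ with excess error $\alpha$. Their stable learner uses $\tilde O(d/\alpha^2+d/(\alpha\gamma))$ examples. Li, Wang and Ye [LWY25] later obtained the corresponding bound for private prediction. These bounds are nearly optimal. In the realizable case, where $m\approx d/\alpha$, the lower bounds of [DwF18, DF20] show that subsampling cannot be improved.

Those lower bounds use a distribution made of many rare and unrelated points, each of which has to be memorized. Feldman [Fel20] showed that long-tailed distributions create a similar obstacle. Dagan and Feldman ask what stability and privacy cost outside the distribution-free model. We study the basic version of their question: on which distributions can an arbitrary learner be stabilized at a lower cost than subsampling?

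Three lines of work bear on this question.

* Bagging any algorithm gives stability $O(1/\sqrt n)$ on average over the example that is removed [SBW24a, SBW24b]. This does not bound the effect of the worst example. See [CLB26] for a comparison of the two notions in specific estimation problems.
* Amplification by shuffling [EFM+19, FMT21] gives a worst-case guarantee of order $1/\sqrt n$. It requires each example to pass through a locally private randomizer, which typically multiplies the sample size by the dimension.
* Black-box privacy wrappers [CD20, LRSS25, SS25, BLMS26] are accurate when the statistic is accurate on many subsets of the data at once. The user has to establish that property.

To our knowledge, none of these gives a dimension-free polynomial improvement over $m/\gamma$ for arbitrary learners.

### 1.1 Our contribution

A *channel* $T$ maps an example $z\in Z$ to a random noisy example $w\in W$. We write $Tg(z)=\mathbb E[g(w)\mid z]$, and $DT$ for the law of $w$ when $z\sim D$. For $q\ge2$ let
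$$
\|T\|_{D,q}=\sup\big\{\|Tg\|_{L_q(D)}:\ \|g\|_{L_2(DT)}\le1\big\}.
$$
For $q=2$ this norm equals 1. A bound for some $q>2$ is called *hypercontractivity*. Informally, it says that a rare group of examples cannot be recognized after the noise is applied.

Let $\mathcal A$ use $m$ noisy examples and let $\mathcal B$ use $n$ clean ones. We say that $\mathcal B$ *$\alpha$-simulates $\mathcal A$ on $D$* if for every query $x$,
$$
\Big|\Pr_{S\sim D^n,\,\mathcal B}[\mathcal B^S(x)=1]-\Pr_{U\sim(DT)^m,\,\mathcal A}[\mathcal A^U(x)=1]\Big|\le\alpha .
$$
The expected errors of $\mathcal A$ and $\mathcal B$ then differ by at most $\alpha$ on every test distribution.

**Theorem 1.** *Let $q>2$, $\kappa\ge1$, $\alpha\in(0,1/2]$, $\gamma\in(0,1)$ and $m\ge\ln(1/\alpha)$. Let $T$ be any channel and $\mathcal A$ any algorithm that uses $m$ noisy examples. For every*
$$
n\ \ge\ C\left(qm+\frac{\kappa\sqrt m}{\gamma}\Big(\frac{\kappa\sqrt m}{\alpha^2}\Big)^{\frac1{q-1}}\right)
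$$
*there is a $\gamma$-uniformly stable algorithm on $n$ examples that $\alpha$-simulates $\mathcal A$ on every $D$ with $\|T\|_{D,q}\le\kappa$. In particular, if $q\ge2+\ln(\kappa m/\alpha)$ then $n=O(qm+\kappa\sqrt m/\gamma)$ suffices.*

Thus, when $\kappa$ is constant for a logarithmic $q$, stability $\tilde O(1/\sqrt n)$ costs only a logarithmic factor in the sample size. The theorem makes no assumption on the structure of $\mathcal A$, and the new algorithm does not know $D$.

The hypothesis holds in a broad range of settings. Suppose the inputs satisfy Gaussian concentration, as strongly log-concave distributions and Lipschitz images of Gaussians do. Add Gaussian noise of variance $O(q)$ to each coordinate and flip the label with probability $1/4$. Then $\kappa\le5$, whatever the dimension and however the labels depend on the inputs (Lemma 8). For a mixture of such distributions with weights at least $\omega$, the cost of stability is $\sqrt{m/\omega}/\gamma$. This reaches the cost of subsampling when the rarest component appears about once in $m$ examples, which is the long-tail regime.

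An $\varepsilon_0$-locally private channel has $\kappa\le e^{\varepsilon_0/2}$, so Theorem 1 also recovers the $\sqrt{e^{\varepsilon_0}/n}$ rate of shuffling for a single prediction, up to logarithms. The Gaussian noise above is much weaker than local privacy. In high dimension, a noisy example still identifies its source.

**Corollary 1.** *In the setting of Theorem 1, let $q\ge2+\ln(\kappa m/\alpha)$ and $\varepsilon\in(0,1)$. There are algorithms with $\varepsilon$-private prediction and the following guarantees on every $D$ with $\|T\|_{D,q}\le\kappa$.*

1. *With $n=O(qm+\kappa\sqrt m\log(1/\alpha)/\varepsilon)$: if $\mathcal A$ outputs a label at a query with probability $u$, the private algorithm outputs it with probability at most $3u+4\alpha$.*
2. *With $n=O(qm+\kappa\sqrt m/(\alpha\varepsilon))$: the private algorithm $2\alpha$-simulates $\mathcal A$.*

The first guarantee preserves the excess error over the Bayes classifier up to a factor of 3 and an additive $4\alpha$. By advanced composition [DRV10], $k$ queries can be answered with $(\varepsilon,\delta)$-privacy from $\tilde O(m+\kappa\sqrt{mk}/\varepsilon)$ examples. For constant $\kappa$ and $\varepsilon$, about $m$ queries therefore cost only logarithmic factors. Privacy holds for adaptive queries, and accuracy holds for queries that are independent of the data.

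Our second result shows that hypercontractivity is also necessary. Let $\mathcal F(D)$ be the set of distributions whose density with respect to $D$ lies in $[1/2,3/2]$. Define
$$
q^*=\sup\{q\ge2:\|T\|_{D,q}<\infty\},\qquad \theta^*=\frac{q^*}{2q^*-2}\in[1/2,1],
$$
with $\theta^*=1/2$ when $q^*=\infty$.

**Theorem 2.** *Fix $D$ and $T$ such that $Tg$ is not $D$-almost surely constant for some bounded $g$.*

1. *If $\theta>\theta^*$, every algorithm that uses $m$ noisy examples can be $\frac18$-simulated on $\mathcal F(D)$ by a $\gamma$-stable algorithm with $n=O(m+m^\theta/\gamma)$. The constant depends only on $D$, $T$ and $\theta$.*
2. *If $\theta<\theta^*$, then for infinitely many $m$ there is an algorithm on $m$ noisy examples for which every such simulation needs $n\ge m^\theta/\gamma$, for every $\gamma$.*

So the exponent of subsampling can be improved for all learners exactly when the channel is hypercontractive for some $q>2$.

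We give two applications in which noise tolerance is proved rather than assumed. The first needs no condition on the algorithm.

**Corollary 2.** *Every algorithm that uses $m$ samples from $\mathcal N(\vartheta,I_p)$ can be $\alpha$-simulated, for all $\vartheta\in\mathbb R^p$, by a $\gamma$-stable algorithm with*
$$
n=O\Big(m\log^2(m/\alpha)+\sqrt{m\log(m/\alpha)}\big/\gamma\Big).
$$
*In particular, any two sets of means that can be distinguished with $m$ samples can be distinguished with $\varepsilon$-differential privacy from $\tilde O(m+\sqrt m/\varepsilon)$ samples.*

The corollary covers every learner in the classification model with uniform labels and $x\sim\mathcal N(y\vartheta,I_p)$, since $yx\sim\mathcal N(\vartheta,I_p)$. The testing bound is tight up to logarithms for the one-dimensional means $0$ and $m^{-1/2}$. For the specific problem of identity testing, a sharper bound is known [Nar22].

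The second application is to agnostic learning. We write $h^{>r}$ for the part of degree above $r$ in the Hermite or Fourier expansion of $h$.

**Theorem 3.** *Let $\mu$ be the standard Gaussian distribution on $\mathbb R^p$ or the uniform distribution on $\{-1,1\}^p$. Let $H$ have VC dimension $d\ge1$, let $\alpha\in(0,1/2]$, and let $r\ge1$ be an integer with $\|h^{>r}\|_{L_2(\mu)}\le\alpha$ for all $h\in H$. Put $q=2+r+\ln(d/\alpha)$. There is a $\gamma$-stable algorithm with expected excess error at most $4\alpha$ on every distribution with marginal $\mu$, and sample size*
$$
n\le(Cq)^{r+1}\Big(\frac d{\alpha^2}+\frac{\sqrt d}{\alpha\gamma}\Big).
$$
*The same bound with $\gamma=\alpha\varepsilon$ gives $\varepsilon$-private prediction and expected excess error $5\alpha$.*

For fixed $\alpha$ and $r$ the bound is $\tilde O(d+\sqrt d/\varepsilon)$, compared with $\tilde O(d/\varepsilon)$ in [DF20, LWY25]. Its dependence on $r$ is exponential, so the improvement is in $d$. Under the Gaussian distribution, $r$ is independent of the dimension for halfspaces, for intersections of a constant number of halfspaces [KOS08], and for polynomial threshold functions of constant degree [Kan11]. The square root cannot be improved.

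**Theorem 4.** *There is a constant $c>0$ such that the following holds for $d\ge2$ and $\alpha\le c$. A $\gamma$-stable algorithm that learns homogeneous halfspaces under $\mathcal N(0,I_d)$ with expected error $\alpha$ needs $n\ge c\sqrt d/(\alpha\gamma)$, even in the realizable case.*

Together with the $\Omega(d)$ bound for non-private learning [Lon95], this shows that agnostic private prediction of Gaussian halfspaces needs $\tilde\Theta(d+\sqrt d/\varepsilon)$ examples for every small fixed $\alpha$. Releasing an $\varepsilon$-private classifier needs $\Omega(d/\varepsilon)$ by the standard packing argument, since $2^{\Omega(d)}$ halfspaces are pairwise far apart.

**Overview of the techniques:** Fix a query. We average the prediction of $\mathcal A$ over the noise and over random subsamples, and obtain a function $\bar f$ of the dataset. This function need not be uniformly stable. However, the recursive Lipschitz extension of Cummings and Durfee [CD20] gives a stable function that is close to $\bar f$ at every dataset on which no small *deletion* changes $\bar f$ by much. It remains to control deletions from a random dataset.

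Our main lemma states that deleting any $\eta$ fraction of a typical dataset changes $\bar f$ by $O(\kappa\sqrt m\,\eta^{1-1/q})$. For a normalized sample mean with bounded $q$-th moment, this is the usual resilience bound of robust statistics [SCV18]. Deletion bounds for particular quadratic statistics underlie the mean testers of [Nar22, CHL+23]. The lemma gives such a bound for every bounded statistic.

To prove it, we expand the effect of a deletion into mixed differences of all orders. Parseval's identity bounds their squares on average, as in [SBW24a]. Hypercontractivity upgrades this to a bound on $q$-th moments. The difficulty is that applying hypercontractivity to all $n$ examples would lose a factor $\kappa^n$. We apply it only to the $j$ examples involved in a difference of order $j$, and control the others with a second layer of subsampling and an exchangeability argument.

## 2 Preliminaries

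**Notation:** Datasets are finite multisets, and repeated examples count as different elements. We write $U+V$ for the union of two datasets. Functions of datasets are defined for all sizes and do not depend on the order of the examples. All functions and suprema are assumed measurable, and $C$ denotes universal constants. The expected excess error of $\mathcal A$ is $\Pr[\mathcal A^S(x)\ne y]-\inf_{h\in H}\Pr[h(x)\ne y]$, where $S\sim D^n$ and $(x,y)\sim D$ are independent.

**Stability and total variation:** Coupling two samples example by example shows that a $\gamma$-stable algorithm $\mathcal B$ satisfies
$$
\Big|\Pr_{S\sim D^n,\,\mathcal B}[\mathcal B^S(x)=1]-\Pr_{S\sim D_1^n,\,\mathcal B}[\mathcal B^S(x)=1]\Big|\le\gamma n\,\mathrm{TV}(D,D_1). \tag{1}
$$
For $\varepsilon\le1$, an algorithm with $\varepsilon$-private prediction is $2\varepsilon$-stable. Our lower bounds therefore apply to privacy as well.

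### 2.1 Technical preliminaries

**Subsampling and differences:** Let $U_s$ be the random dataset that keeps each element of $U$ independently with probability $s$. Let $\tilde S$ be the result of passing each element of $S$ independently through $T$. Define
$$
M_s\phi(U)=\mathbb E\,\phi(U_s),\qquad T\phi(S)=\mathbb E\,\phi(\tilde S),\qquad \Delta_V\phi(U)=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}\phi(U+V').
$$
The operator $\Delta_V$ is the product of the single-element operators $\Delta_v\phi(U)=\phi(U+v)-\phi(U)$. Since $\Delta_vM_s=sM_s\Delta_v$, we have
$$
\Delta_VM_s\phi(U)=s^{|V|}\,\mathbb E\,\Delta_V\phi(U_s),\qquad \Delta_VT\phi(S)=\mathbb E\,\Delta_{\tilde V}\phi(\tilde S). \tag{2}
$$
For $J\subseteq S$ write $\partial_J\phi(S)=\Delta_J\phi(S\setminus J)$. Inclusion–exclusion gives, for $R\subseteq S$,
$$
\phi(S\setminus R)-\phi(S)=\sum_{\emptyset\ne J\subseteq R}(-1)^{|J|}\partial_J\phi(S). \tag{3}
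$$

**Lemma 1.** *If $f$ takes values in $[0,1]$ and $u=M_{1/2}f$, then $\sum_{J\subseteq U}(\partial_Ju(U))^2\le1$ for every dataset $U$.*

*Proof.* View the restriction of $f$ to subsets of $U$ as a function on the Boolean cube. By (2), $\partial_Ju(U)$ is its Fourier coefficient at $J$ under the uniform measure. The claim is Parseval's identity. ∎

**Hypercontractivity:** The following tensorization property is standard.

**Lemma 2.** *If $q\ge2$ and $\|T\|_{D,q}\le\kappa$, then $\|T^{\otimes j}\|_{D^j,q}\le\kappa^j$.*

*Proof.* Let $T'=T^{\otimes(j-1)}$ act on the last $j-1$ coordinates $z'$. Use the bound for $T$, then Minkowski's integral inequality, then induction:
$$
\|(T\otimes T')g\|_q\le\kappa\big\|\,\|T'g\|_{L_2(w_1)}\big\|_{L_q(z')}\le\kappa\big\|\,\|T'g\|_{L_q(z')}\big\|_{L_2(w_1)}\le\kappa^j\|g\|_2.\qquad∎
$$

Let $\mu$ be standard Gaussian or uniform on the cube, and let $P_\rho$ be the channel that returns a $\rho$-correlated copy of its input. It preserves $\mu$ and multiplies the degree-$j$ part of a function by $\rho^j$. The theorems of Bonami and Nelson state that
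$$
\|P_\rho\|_{\mu,q}=1\quad\text{whenever }0\le\rho\le(q-1)^{-1/2}; \tag{4}
$$
see [OD14, Chapters 9 and 11].

**Lipschitz extension from subsets:** The next construction is due to Cummings and Durfee [CD20]. We prove the error bound in the form that we need.

**Lemma 3.** *Let $\phi$ map datasets to $[0,1]$ and let $\lambda>0$. There is a function $\phi^{[\lambda]}$ with values in $[0,1]$ that changes by at most $\lambda$ when an example is added or removed, and such that for every $S$,*
$$
|\phi^{[\lambda]}(S)-\phi(S)|\le\max_{R\subseteq S}\big(|\phi(S\setminus R)-\phi(S)|-\lambda|R|\big).
$$

*Proof.* Set $\phi^{[\lambda]}(\emptyset)=\phi(\emptyset)$. For nonempty $S$, let $\phi^{[\lambda]}(S)$ be the point closest to $\phi(S)$ in the interval $[a(S),b(S)]$, where
$$
a(S)=\max_{z\in S}\phi^{[\lambda]}(S-z)-\lambda,\qquad b(S)=\min_{z\in S}\phi^{[\lambda]}(S-z)+\lambda .
$$
By induction, the values at $S-z$ and $S-z'$ are both within $\lambda$ of the value at $S-z-z'$, so the interval is nonempty. Also $a(S)\le1$ and $b(S)\ge0$, so the new value lies in $[0,1]$. The Lipschitz property holds by construction.

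Fix $S$ and denote the maximum in the statement by $E$. Let $I_k$ be the interval of radius $E+\lambda k$ around $\phi(S)$. We show that $\phi^{[\lambda]}(S\setminus R)\in I_{|R|}$ by downward induction on $|R|$. The value $\phi(S\setminus R)$ always lies in $I_{|R|}$, which settles $R=S$. For smaller $R$, the induction hypothesis gives $a(S\setminus R)\le\max I_{|R|}$ and $b(S\setminus R)\ge\min I_{|R|}$. Projecting $\phi(S\setminus R)$ to $[a,b]$ therefore keeps it in $I_{|R|}$. The case $R=\emptyset$ is the claim. ∎

**Uniform convergence:** For a class $H$ of VC dimension $d\ge1$ and i.i.d. labeled examples [Ver18, Theorem 8.3.23],
$$
\mathbb E\sup_{h\in H}\Big|\frac1m\sum_{i=1}^m y_ih(x_i)-\mathbb E[yh(x)]\Big|\le C\sqrt{d/m}. \tag{5}
$$

## 3 Uniform Stability of Noise-Tolerant Learners

This section proves Theorem 1 and derives Corollary 1.

**Proof outline:** On a dataset $S$ of size $n$ and a query $x$, the algorithm $\mathcal B$ proceeds as follows.

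1. For a noisy dataset $U$, let $f(U)$ be the probability that $\mathcal A$ predicts 1 at $x$ when trained on $m$ elements of $U$ drawn uniformly without replacement. Put $f(U)=0$ if $|U|<m$.
2. Let $s=16m/n$ and $\bar f=TM_sM_{1/2}f$. That is, $\bar f(S)$ is the expectation of $f$ on a noisy copy of $S$ in which each example is kept with probability $8m/n$.
3. Predict 1 with probability $\bar f^{[\gamma/2]}(S)$.

Replacing an example is a removal followed by an addition, so Lemma 3 makes $\mathcal B$ $\gamma$-stable. The mean of $\bar f(S)$ is essentially the probability that $\mathcal A$ predicts 1. The work is to show that the third step changes $\bar f(S)$ very little.

**Prediction privacy via stability:** We derive Corollary 1 from Theorem 1. Let $p_y=\Pr_{\mathcal B}[\mathcal B^S(x)=y]$.

For part 1, let $\sigma(t)=1/(1+e^{-t})$ and $b=3\ln(1/\alpha)$. Output $y$ with probability $\sigma(b(2p_y-1))$; these two probabilities sum to 1. Since $\ln\sigma$ is 1-Lipschitz, taking $\gamma=\varepsilon/(2b)$ gives $\varepsilon$-private prediction. The output probability is at most $\alpha$ if $p_y<1/3$, and at most $3p_y$ otherwise. It is therefore at most $3p_y+\alpha$, and averaging over $S$ proves the claim.

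For part 2 we use the conversion of [DF20]. Take $\gamma=\alpha\varepsilon$ and flip the prediction with probability $\alpha$. Each label then has probability at least $\alpha$, so this probability changes by a factor of at most $1+\gamma/\alpha\le e^\varepsilon$. The flip adds at most $\alpha$ to the simulation error.

### 3.1 Proof of Theorem 1

Throughout this subsection, fix $q>2$, $\ell=\lceil q/2\rceil$ and $0<s\le1/\ell$. Let $D$ satisfy $\|T\|_{D,q}\le\kappa$ and write $Q=DT$. Let $f$ be any function from noisy datasets to $[0,1]$, and put $u=M_{1/2}f$ and $\bar f=TM_su$.

**Lemma 4 (main lemma).** *For $\beta\in(0,1)$, with probability at least $1-\beta$ over $S\sim D^n$, every $R\subseteq S$ satisfies*
$$
|\bar f(S\setminus R)-\bar f(S)|\le5\beta^{-1/q}\kappa\sqrt{sn}\,\Big(\frac{|R|}n\Big)^{1-1/q}.
$$

We deduce the theorem first and then prove the lemma.

*Proof of Theorem 1.* The bound on $n$ ensures that $s=16m/n\le1/\ell$. Let $\lambda=\gamma/2$, $\beta=\alpha/4$ and $B=20\beta^{-1/q}\kappa\sqrt m$. By Lemmas 3 and 4, with probability at least $1-\alpha/4$,
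$$
|\bar f^{[\lambda]}(S)-\bar f(S)|\le\max_{\eta\ge0}\big(B\eta^{1-1/q}-\lambda n\eta\big)\le\frac{B^q}{(\lambda n)^{q-1}}.
$$
The last step holds because the expression is positive only for $\eta<(B/(\lambda n))^q$. The right side is at most $\alpha/4$ when
$$
\lambda n\ge20\kappa\sqrt m\,\big(320\kappa\sqrt m/\alpha^2\big)^{1/(q-1)},
$$
which holds if $C$ is large enough. Hence $\mathbb E|\bar f^{[\lambda]}(S)-\bar f(S)|\le\alpha/2$.

The number of examples kept in step 2 is binomial with mean $8m$. By the Chernoff bound it is below $m$ with probability at most $e^{-3m}\le\alpha^3\le\alpha/4$. Given this number, the kept examples are i.i.d. from $Q$. Thus $\mathbb E\bar f(S)$ is within $\alpha/4$ of $\Pr_{U\sim Q^m,\mathcal A}[\mathcal A^U(x)=1]$, and $\mathcal B$ $\alpha$-simulates $\mathcal A$.

Finally, $q\ge2+\ln(\kappa m/\alpha)$ implies $(\kappa\sqrt m/\alpha^2)^{1/(q-1)}\le e^2$. ∎

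To prove Lemma 4, we first bound the joint influence of $j$ fresh noisy examples. Fix $1\le j\le n$. For a noisy dataset $U$ and a dataset $V$ of size $j$, define
$$
\Theta(V;U)=\mathbb E_{U_s}\big(\Delta_Vu(U_s)\big)^2,\qquad \Gamma(U)=\mathbb E_{V\sim Q^j}\,\Theta(V;U).
$$

**Lemma 5.** *For $U\sim Q^{n-j}$, we have $\big(\mathbb E\,\Gamma(U)^\ell\big)^{1/\ell}\le(e/s)^j\binom nj^{-1}$.*

*Proof.* We use two deterministic properties of $\Theta$.

First, apply Lemma 1 to a random subsample $U_s$ of any dataset $U$. A fixed $J\subseteq U$ of size $j$ lies in $U_s$ with probability $s^j$. Given this event, $U_s\setminus J$ is distributed as $(U\setminus J)_s$. Therefore
$$
\sum_{J\subseteq U,\ |J|=j}\Theta(J;U\setminus J)\le s^{-j}. \tag{6}
$$

Second, a subsample of $U+U'$ contains no element of $U'$ with probability $(1-s)^{|U'|}$. Since $\Theta$ is the expectation of a nonnegative quantity,
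$$
\Theta(V;U)\le(1-s)^{-|U'|}\,\Theta(V;U+U'). \tag{7}
$$

Now let $U\sim Q^{n-j}$ and $V_1,\dots,V_\ell\sim Q^j$ be independent. Put $U^+=U+V_1+\dots+V_\ell$. By (7), and since $(1-s)^{-(\ell-1)}\le(1-1/\ell)^{-(\ell-1)}\le e$,
$$
\mathbb E\,\Gamma(U)^\ell=\mathbb E\prod_{t=1}^\ell\Theta(V_t;U)\le e^{j\ell}\,\mathbb E\prod_{t=1}^\ell\Theta(V_t;U^+\setminus V_t).
$$
The dataset $U^+$ is an i.i.d. sample of size $n+(\ell-1)j$. The last expectation is therefore unchanged if $(V_1,\dots,V_\ell)$ is replaced by any other ordered tuple of disjoint $j$-element subsets of $U^+$. The number of such tuples is
$$
\prod_{t=0}^{\ell-1}\binom{n+tj}{j}\ge\binom nj^{\ell}.
$$
By (6), the sum of the product over all tuples is at most $s^{-j\ell}$. The expectation is thus at most $s^{-j\ell}\binom nj^{-\ell}$. ∎

Hypercontractivity converts this into a moment bound for the differences of $\bar f$ on clean data.

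**Lemma 6.** *Let $S\sim D^n$ and let $J$ consist of $j$ fixed positions of $S$. Then*
$$
\big(\mathbb E|\partial_J\bar f(S)|^q\big)^{1/q}\le(e\kappa^2s)^{j/2}\binom nj^{-1/2}.
$$

*Proof.* For a noisy dataset $U$, define a function on $W^j$ by $g_U(V)=\mathbb E_{U_s}\Delta_Vu(U_s)$. By Jensen's inequality, $\|g_U\|^2_{L_2(Q^j)}\le\Gamma(U)$.

Let $U$ be a noisy copy of $S\setminus J$. It has law $Q^{n-j}$ and is independent of the examples in $J$. By (2),
$$
\partial_J\bar f(S)=s^j\,\mathbb E\big[(T^{\otimes j}g_U)(J)\ \big|\ S\big].
$$
Apply Jensen's inequality to the conditional expectation, and then Lemma 2 for each fixed $U$:
$$
\mathbb E|\partial_J\bar f(S)|^q\le s^{jq}\,\mathbb E_U\|T^{\otimes j}g_U\|^q_{L_q(D^j)}\le(s\kappa)^{jq}\,\mathbb E\,\Gamma(U)^{q/2}.
$$
Since $q/2\le\ell$, Lemma 5 bounds the last expectation by $(e/s)^{jq/2}\binom nj^{-q/2}$. ∎

*Proof of Lemma 4.* Let $X_j=\big(\sum_{J\subseteq S,|J|=j}|\partial_J\bar f(S)|^q\big)^{1/q}$. Apply Lemma 6 and Markov's inequality to $X_j^q$, with failure probability $\beta2^{-j}$. With probability at least $1-\beta$, for all $j\ge1$,
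$$
X_j\le(2^j/\beta)^{1/q}(e\kappa^2s)^{j/2}\binom nj^{1/q-1/2}.
$$

Assume this event and let $|R|=k$. For $j\le k$ we have $\binom kj\le k^j$ and $\binom kj/\binom nj\le(k/n)^j$. Hölder's inequality gives
$$
\begin{aligned}
\sum_{J\subseteq R,\,|J|=j}|\partial_J\bar f(S)|&\le\binom kj^{1-1/q}X_j\\
&\le\beta^{-1/q}(2e\kappa^2s)^{j/2}\binom kj^{1/2}\left(\binom kj\Big/\binom nj\right)^{1/2-1/q}\le\beta^{-1/q}\tau^j,
\end{aligned}
$$
where $\tau=\sqrt{2e}\,\kappa\sqrt{sn}\,(k/n)^{1-1/q}$.

If $\tau\le1/2$, summing over $j$ in (3) gives $|\bar f(S\setminus R)-\bar f(S)|\le2\beta^{-1/q}\tau$. If $\tau>1/2$, the same inequality holds because $\bar f$ takes values in $[0,1]$. Since $2\sqrt{2e}<5$, the lemma follows. ∎

## 4 Learning under Concentrated Distributions

We verify the hypothesis of Theorem 1 for natural channels and then prove the two applications.

### 4.1 Hypercontractive channels

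Random label noise removes the need for any assumption on the labels.

**Lemma 7.** *Let $D$ be a distribution on $X\times Y$ with marginal $\mu$, and let $P$ be a channel on $X$. Let $T$ apply $P$ to the input and independently flip the label with probability $1/4$. Then $\|T\|_{D,q}\le2\|P\|_{\mu,q}$.*

*Proof.* Given $g$, let $G=\max_y|g(\cdot,y)|$. Then $|Tg(x,y)|\le PG(x)$. Under $DT$, each label has conditional probability at least $1/4$ given the noisy input. Hence
$$
\|G\|^2_{L_2(\mu P)}\le\sum_y\|g(\cdot,y)\|^2_{L_2(\mu P)}\le4\|g\|^2_{L_2(DT)}.\qquad∎
$$

Call a distribution $\mu$ on $\mathbb R^p$ *$K$-concentrated* if $\mu\{x:\operatorname{dist}(x,A)>t\}\le2e^{-t^2/(2K)}$ for all $t\ge0$ and all $A$ with $\mu(A)\ge1/2$. This holds for $(1/K)$-strongly log-concave distributions and for $\sqrt K$-Lipschitz images of a standard Gaussian [Led01]. The next proof uses the Gaussian case of Wang's Harnack inequality [Wan97].

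**Lemma 8.** *Suppose the marginal of $D$ is a mixture of $K$-concentrated distributions with weights at least $\omega$. Let $T$ add $\mathcal N(0,2qKI_p)$ to the input and flip the label with probability $1/4$. Then $\|T\|_{D,q}\le5/\sqrt\omega$.*

*Proof.* Let $P$ be the Gaussian channel, with variance $v=2qK$. Consider one component $\mu_c$ and a function $G$ with $\|G\|_{L_2(\mu_cP)}\le1$. By Markov's inequality, $A=\{x':P(G^2)(x')\le2\}$ has $\mu_c(A)\ge1/2$.

Changing measure from $\mathcal N(x,vI_p)$ to $\mathcal N(x',vI_p)$ and applying Cauchy–Schwarz gives
$$
|PG(x)|\le\big(P(G^2)(x')\big)^{1/2}e^{\|x-x'\|^2/(2v)}.
$$
Taking the infimum over $x'\in A$ yields $|PG(x)|^q\le2^{q/2}\exp(\operatorname{dist}(x,A)^2/(4K))$. The exponential exceeds $t\ge1$ with $\mu_c$-probability at most $2t^{-2}$, so its mean is at most 3. Thus $\|P\|_{\mu_c,q}\le\sqrt2\cdot3^{1/q}\le\sqrt6$.

For the mixture $\mu$ and any $G$,
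$$
\|PG\|_{L_q(\mu)}\le\sqrt6\,\max_c\|G\|_{L_2(\mu_cP)}\le\sqrt{6/\omega}\,\|G\|_{L_2(\mu P)}.
$$
Lemma 7 completes the proof, since $2\sqrt6<5$. ∎

### 4.2 Proof of Corollary 2

Let $q=2+\lceil\ln(m/\alpha)\rceil$ and let $T$ add $\mathcal N(0,(q-1)I_p)$. If $z\sim\mathcal N(\vartheta,I_p)$ and $w$ is its noisy copy, then $z-\vartheta$ and $(w-\vartheta)/\sqrt q$ are standard Gaussian vectors with correlation $1/\sqrt q$. By (4), we can take $\kappa=1$ for every $\vartheta$.

The average of $q$ independent noisy examples has law $\mathcal N(\vartheta,I_p)$. So the given algorithm can be run exactly from $qm$ noisy examples. Since $(\sqrt{qm}/\alpha^2)^{1/(q-1)}=O(1)$, Theorem 1 gives $n=O(q^2m+\sqrt{qm}/\gamma)$.

For a test, first reduce its error probability to $1/100$ by a constant number of repetitions. Then apply the above with $\alpha=1/100$, followed by the conversion in part 1 of Corollary 1. The private test errs with probability at most $7/100$. ∎

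### 4.3 Proof of Theorem 3

Let $\rho=(q-1)^{-1/2}$. Let $T$ apply $P_\rho$ to the input and flip the label with probability $1/4$. By (4) and Lemma 7, $\|T\|_{D,q}\le2$ for every $D$ with marginal $\mu$. We construct a learner for the noisy examples by undoing the noise on low degrees through polynomial extrapolation.

**Lemma 9.** *Let $t_i=\rho i/r$ for $i=0,\dots,r$. There are real numbers $c_i$ with $\sum_i|c_i|\le(2e/\rho)^r$ such that $a_j=\sum_ic_it_i^{\,j}$ equals 1 for $0\le j\le r$ and lies in $[0,1]$ for $j>r$. Here $0^0=1$.*

*Proof.* Take the Lagrange weights $c_i=\prod_{k\ne i}(1-t_k)/(t_i-t_k)$. Then
$$
\sum_i|c_i|\le\sum_i\frac{(r/\rho)^r}{i!\,(r-i)!}=\frac{(2r/\rho)^r}{r!}\le(2e/\rho)^r .
$$
The number $a_j$ is the value at 1 of the polynomial of degree at most $r$ that interpolates $t^j$ at $t_0,\dots,t_r$. So $a_j=1$ for $j\le r$.

All divided differences of $t^j$ at points of $[0,1]$ are nonnegative. In Newton's interpolation formula evaluated at 1, every term and the remainder are therefore nonnegative. The terms sum to $a_j$ and the remainder is $1-a_j$. ∎

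For $h\in H$ define $h^\sharp=\sum_ic_iP_{i/r}h$. The operator $h\mapsto P_\rho h^\sharp$ multiplies degree $j$ by $a_j$. By Lemma 9,
$$
\|P_\rho h^\sharp-h\|_{L_2(\mu)}\le\|h^{>r}\|_{L_2(\mu)}\le\alpha .
$$
Given noisy examples $(\tilde x_k,\tilde y_k)$ for $k=1,\dots,m$, let
$$
\hat c(h)=\frac2m\sum_{k=1}^m\tilde y_kh^\sharp(\tilde x_k).
$$
Label noise halves the conditional mean of the label, so $\mathbb E\,\hat c(h)=\mathbb E_D[y\,P_\rho h^\sharp(x)]$. This is within $\alpha$ of $\mathbb E_D[yh(x)]$.

Next, $P_{i/r}h(\tilde x_k)$ is the conditional expectation of $h(x'_k)$, where $x'_k$ is a further noisy copy of $\tilde x_k$. The pairs $(x'_k,\tilde y_k)$ are i.i.d. Applying Jensen's inequality and (5) for each $i$ gives
$$
\mathbb E\sup_{h\in H}|\hat c(h)-\mathbb E\,\hat c(h)|\le2C(2e/\rho)^r\sqrt{d/m}.
$$
This is at most $\alpha$ for some $m=\Theta\big((30q)^rd/\alpha^2\big)$.

Let $\mathcal A$ predict with a hypothesis that maximizes $\hat c$ up to $\alpha$. Its expected correlation with the label is within $5\alpha$ of the best in $H$, so its expected excess error is at most $5\alpha/2$.

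Finally, apply Theorem 1 with $\kappa=2$. The choice $q=2+r+\ln(d/\alpha)$ gives $(2\sqrt m/\alpha^2)^{1/(q-1)}=O(\sqrt q)$. So $n=O(qm+\sqrt{qm}/\gamma)$ suffices, which is within the stated bound. The simulation adds at most $\alpha$ to the error. For privacy, take $\gamma=\alpha\varepsilon$ and flip the prediction with probability $\alpha$. ∎

## 5 Proofs of Theorems 2 and 4

*Proof of Theorem 2.* **Part 1.** If $q^*=2$ then $\theta>1$, and it suffices to run the algorithm on a noisy random subsample of size $m$ out of $\lceil m/\gamma\rceil$. Otherwise choose $2<q<q^*$ with $q/(2q-2)\le\theta$. Comparing densities shows that $\|T\|_{D_1,q}\le2\|T\|_{D,q}<\infty$ for all $D_1\in\mathcal F(D)$. Theorem 1 with $\alpha=1/8$ gives the claim, after increasing $m$ to 3 if necessary.

**Part 2.** Suppose that $D_1\in\mathcal F(D)$, a function $g$ with $\|g\|_{L_2(DT)}\le1$, and numbers $a,b>0$ satisfy
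$$
\mathrm{TV}(D,D_1)\le a/2,\qquad \mathbb E_{D_1T}\,g-\mathbb E_{DT}\,g\ge b .
$$
Let $m=\lceil48/b^2\rceil$. Let $\mathcal A$ predict 1 when the average of $g$ over its $m$ noisy examples exceeds $\mathbb E_{DT}\,g+b/2$. The variance of $g$ is at most $3/2$ under both distributions. By Chebyshev's inequality, $\mathcal A$ predicts 1 with probability at most $1/8$ under $D$ and at least $7/8$ under $D_1$. For a $\frac18$-simulation these probabilities differ by at least $1/2$, so (1) gives $n\ge1/(\gamma a)$. It remains to find such choices with $1/a\ge m^\theta$ and $m$ arbitrarily large.

Suppose $q^*=\infty$, so that $\theta<1/2$. Choose $g$ with $|g|\le1/4$ and $v=\operatorname{Var}_D(Tg)>0$. For small $a$, let $D_1$ have density $1+a(Tg-\mathbb E_DTg)$. The conditions hold with $b=av$. Then $1/a=\Omega(\sqrt m)$, which exceeds $m^\theta$ as $a\to0$.

Suppose $q^*<\infty$. Choose $q^*<q<q'$ with $q'/(2q'-2)\ge\theta$. We use the standard connection between hypercontractivity and expansion of small sets [AG76, BBH+12]. Consider the quantity
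$$
t\cdot D(Tg\ge t)^{1/q'}
$$
over $t>0$ and $g\ge0$ with $\|g\|_{L_2(DT)}\le1$. If it were bounded, integrating the tail would bound $\|T\|_{D,q}$, contradicting $q>q^*$. So for every $L\ge28$ there are $g$ and $t$ such that $A=\{Tg\ge t\}$ and $a=D(A)$ satisfy $ta^{1/q'}\ge L$.

In particular $t\ge L$. Markov's inequality gives $t^2a\le1$, so $ta\le1/L$. Let $D_1$ have density $1-a/2+\frac12\mathbf 1_A$. Then $D_1\in\mathcal F(D)$ and $\mathrm{TV}(D,D_1)\le a/2$. The mean of $g$ increases by at least $ta/2-a/2\ge ta/4$. With $b=ta/4$ we have $m\ge768L^2$ and
$$
m\le\frac{769}{(ta)^2}\le\frac{769}{L^2}\,a^{-(2q'-2)/q'}\le a^{-(2q'-2)/q'} .
$$
Hence $1/a\ge m^\theta$, and $m\to\infty$ as $L\to\infty$. ∎

*Proof of Theorem 4.* Let $w$ be uniform on the unit sphere and let $x\sim\mathcal N(0,I_d)$ be independent of it. Put
$$
t=\frac{\langle w,x\rangle}{\|x\|},\qquad w'=w-\frac{2tx}{\|x\|}.
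$$
The pair $(w',x)$ has the same law as $(w,x)$, and the two halfspaces give opposite labels to $x$. The angle between $w$ and $w'$ is $2\arcsin|t|\le\pi|t|$. The two labeled distributions are therefore at total variation distance at most $|t|$.

By (1), the probabilities of an error at $x$ under the two targets sum to at least $\max(0,1-\gamma n|t|)$. Averaging over $(w,x)$ gives
$$
2\alpha\ge\tfrac12\Pr\big[|t|\le1/(2\gamma n)\big].
$$
The variable $t$ is distributed as $g_1/\|g\|$ for a standard Gaussian vector $g$. With constant probability $\|(g_2,\dots,g_d)\|\ge\sqrt d/4$, independently of $g_1$. Thus $\Pr[|t|\le\delta]\ge c_0\min(1,\delta\sqrt d)$ for a constant $c_0>0$. For $\alpha<c_0/4$ we conclude that $n\ge c_0\sqrt d/(8\alpha\gamma)$. ∎

## 6 Conclusions and open problems

For a learner that works from noisy examples, the black-box cost of uniform stability is determined by the hypercontractivity of the noise. The cost ranges from $m/\gamma$, when rare groups of examples remain recognizable, down to $\sqrt m/\gamma$. The lower end holds in every dimension for concentrated distributions with Gaussian noise.

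Our results concern sample complexity only. The algorithm evaluates the bagged learner on exponentially many subsets of the data. It is open which learners admit an efficient implementation with the same guarantee.

Two quantitative gaps remain. Part 2 of Corollary 1 loses a factor $1/\alpha$ relative to stability, and a multiplicative version of Lemma 4 might remove it for Gaussian noise. Theorem 3 depends exponentially on the degree $r$. We do not know whether Gaussian halfspaces can be agnostically learned with $\tilde O(d/\alpha^2+\sqrt d/(\alpha\gamma))$ examples.

Finally, our channel is fixed in advance. Amplification by shuffling allows each randomizer to depend on earlier outputs. An analogous extension of Theorem 1 would cover one-pass noisy gradient methods whose noise is calibrated to the spread of the gradients rather than to their norm.
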